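\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\so}{\mathfrak{so}(3)}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Independent Path Following Control of Identical Magnetic
Microswimmers and the Speed Cost of the Step-Out Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

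\begin{abstract}
This paper considers $N$ identical, non-interacting, rigid microswimmers in one uniform magnetic field, which has constant magnitude and turns at a rate of at most $\Omega$. The swimmers are assumed to be capable of propulsion and to have anisotropic rotational mobility transverse to the dipole. They start aligned with the field, at known roll angles that are distinct (modulo a half-turn if the dipole is a principal axis). For every $N$ and every $\Omega>0$, position feedback makes them follow $N$ independently prescribed, sufficiently slow trajectories to any accuracy, despite small unknown drifts. We then determine how the attainable speed scales with $N$ when the tracking error only has to stay bounded, by a constant that may depend on $N$. If $\Omega$ is below an explicit fraction of the lower step-out frequency, the speed is of exact order $1/N$. If $\Omega$ exceeds that frequency, it is of order one. For the standard helix, the second regime begins below the usual step-out frequency.
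\end{abstract}

\section{Introduction}

Magnetic microswimmers can be made in large batches, and tasks such as drug delivery need many of them. A uniform field, however, sends the same command to all of them. Steering them individually is a central problem of magnetic microrobotics~\cite{wang}.

Mohammadi and Spong~\cite{MS} designed a path following controller for one helical swimmer subject to unknown drift and to the step-out constraint, which limits how fast the field may turn. They list the control of a collection of swimmers among the problems that remain. Their model assumes that the helix turns in synchrony with the field and stays aligned with its rotation axis. The velocity is then a function of the command plus the drift, so no command can change the relative positions of identical swimmers.

Existing designs for a uniform field therefore use swimmers that differ in shape or magnetization, and hence in step-out frequency~\cite{mahoney,vach,AK}. For example, the method of Amoudruz and Koumoutsakos~\cite{AK} inverts an $N\times N$ matrix of steady speeds, which has rank one for identical swimmers. Other designs add field gradients~\cite{diller}; see~\cite{wang} for a survey.

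Three lines of work are closest to ours. R\"uegg-Reymond and Lessinnes~\cite{RL1,RL2} analyzed the full rigid-body model of one swimmer in a steadily rotating field, and derived an equation for its roll angle at low frequency. Moths and Witten~\cite{MW} and Eaton, Moths and Witten~\cite{EMW} described the response of identical colloids to a tilted force by a circle map, and used it to synchronize them. We borrow this description, but use it to make identical bodies move differently. Agrachev and Sarychev~\cite{AS} proved that a \emph{generic} driftless system can steer a finite ensemble of distinct points. This does not decide the present case, where the system is specific, has a dissipative drift, and has a bounded control. To our knowledge, neither independent steering of identical swimmers in this model nor the dependence of its speed on $N$ has been established.

\medskip\noindent\textbf{Contributions of the paper.}
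We work with the full rigid-body model and impose neither synchrony nor alignment. Under the hypotheses listed in the abstract, we prove three things. First, any number of identical swimmers can follow independent paths, however small the rate limit is. The roll angle about the dipole serves as the address of a swimmer. Second, for slow fields we characterize the sustainable velocity patterns up to constants independent of $N$. The limiting quantity is the total variation of the velocities, listed in order of roll angle, and this gives the speed $1/N$. Third, above the lower step-out frequency the swimmers can be reordered at will, and the speed no longer decreases with $N$.

Section~\ref{sec:model} introduces the model. Section~\ref{sec:problem} states the problem and the main theorem, which is proved in Section~\ref{sec:solution}. Section~\ref{sec:helix} treats the standard helix and the sharpness of the hypotheses, and Section~\ref{sec:end} discusses limitations.

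\medskip\noindent\textbf{Notation.}
The standard basis of $\R^3$ is $e_1,e_2,e_3$. We identify $\R^2$ with $e_3^\perp$ and write $x_\perp=(x_1,x_2)$, $[a]x=a\times x$ and $J=[e_3]$. For $v=(v_1,\dots,v_N)\in(\R^3)^N$, we let
\[
\|v\|_\infty=\max_i|v_i|,\qquad
\|v\|_\BV=\|v\|_\infty+\sum_{i<N}|v_{i+1}-v_i| .
\]

\section{Dynamical Model of Rigid Magnetic Microswimmers}\label{sec:model}

A swimmer has orientation $R\in\SO$, position $p\in\R^3$, and a permanent dipole along the body axis $e_3$. The field has constant magnitude and direction $b(t)\in S^2$. It is \emph{admissible} if $b$ is Lipschitz and $|\dot b|\le\Omega$. In Stokes flow~\cite{RL2,AK},
\begin{equation}\label{eq:model}
\dot R=R[\omega],\qquad \dot p=RG\tau+d(t),\qquad
\omega=F\tau,\quad \tau=e_3\times\beta,\quad \beta=R^\top b .
\end{equation}
Here $F=F^\top\succ0$ and $G$ are blocks of the mobility matrix, multiplied by the strengths of the dipole and the field. As in~\cite{MS}, disturbances are represented by an additive drift $d$.

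Choose the body axes $e_1,e_2$ so that $F_{12}=0$ and $f_1:=F_{11}\ge f_2:=F_{22}$. For some $\kappa\in\R^2$ we then have $Fe_j=f_jE_j$, where $E_j=e_j+\kappa_je_3$ for $j=1,2$. Put $E_0=e_3$, $K=(1+|\kappa|^2)^{1/2}$ and $w=(f_1\tau_1,f_2\tau_2)$.

Moving the reference point $p$ by a body vector $r$ adds $\omega\times r$ to $G\tau$. We can choose $r_\perp$ to cancel the third component, and $r_3$ contributes $-r_3Jw$. We therefore fix the reference point so that
\begin{equation}\label{eq:normal}
\omega=w+(\kappa\cdot w)e_3,\qquad G\tau=\Gamma w,\qquad
\Gamma=\Gamma^\top\in\R^{2\times2}.
\end{equation}
We write $|G|$ for the operator norm of $G$ on $\R^2$, and assume the following.

\medskip
\noindent\textbf{A1)} The swimmer can propel itself: $\Gamma\ne0$.

\noindent\textbf{A2)} Its transverse rotational mobility is anisotropic: $f_1>f_2$.
\medskip

The \emph{lower and upper step-out frequencies} $\Omega_-$ and $\Omega_+$ are the minimum and maximum of $|F\tau|$ over unit vectors $\tau\in\R^2$. They are the slowest and fastest rotation rates under full torque. The usual step-out frequency, above which no steady synchronous motion exists, is $\Omega_+$~\cite{RL2}. Note that $f_2\le\Omega_-\le Kf_2$.

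With $\nu=R^\top\dot b$, which is orthogonal to $\beta$, equation~\eqref{eq:model} gives
\begin{equation}\label{eq:beta}
\dot\beta=\beta\times\omega+\nu,\qquad
\dot\beta_3=\tau\cdot F\tau+\nu_3,\qquad
\dot\tau=-\beta_3w+\omega_3\beta_\perp+e_3\times\nu .
\end{equation}
A variation $R[\xi]$ of the orientation changes $\tau$ by $e_3\times(\beta\times\xi)$. Hence it evolves by
\begin{equation}\label{eq:var}
\dot\xi=A_\beta\xi:=\xi\times F(e_3\times\beta)+F(\xi_3\beta-\beta_3\xi).
\end{equation}

Under the constant field $b=e_3$, the orientations $e^{\psi J}$ are equilibria. They form the \emph{rest circle}, and we call the roll angle $\psi$ the \emph{phase}. If $\kappa=0$, then $R\mapsto Re^{\pi J}$ maps solutions to solutions with the same $p(t)$, so phases matter only modulo $\pi$. We put $L=\pi$ if $\kappa=0$ and $L=2\pi$ otherwise, and $\T=\R/L\mathbb Z$.

Let $\B=\{R:Re_3\ne-e_3\}$. In terms of a unit quaternion $q$ of $R$, this is the set where $q_0+iq_3\ne0$. On $\B$ define $\vartheta=2\arg(q_0+iq_3)\in\R/2\pi\mathbb Z$. Then $\vartheta(e^{\psi J})=\psi$ and, with $\beta=R^\top e_3$,
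\begin{equation}\label{eq:twist}
d\vartheta(R[\xi])=\xi_3+\frac{\beta_\perp\cdot\xi_\perp}{1+\beta_3}.
\end{equation}
Indeed, both sides take the values $1,1,0$ at $\xi=e_3,\beta,e_3\times\beta$.

\begin{proposition}\label{prop:relax}
Let $b\equiv e_3$ and $d=0$. The solution starting at $(R,p)$, with $R\in\B$, converges exponentially in $C^\infty_{\rm loc}(\B)$ to a limit $(e^{\Theta(R)J},p+\Lambda(R))$. The map $\Theta$ is homotopic to $\vartheta$ and satisfies $\Theta(e^{\theta J}R)=\Theta(R)+\theta$.
\end{proposition}

\begin{proof}
By~\eqref{eq:beta}, $\beta$ solves an autonomous equation with $\dot\beta_3\ge f_2(1-\beta_3^2)$, and $e_3$ is a sink with eigenvalues $-f_1,-f_2$. So $\tau(t)$ and all its derivatives with respect to the initial data decay exponentially, locally uniformly on $\B$. Given $\tau$, equation~\eqref{eq:model} is linear in $(R,p)$, and convergence follows. Composing $\vartheta$ with the flow gives the homotopy. The last identity expresses invariance under rotations about the field.
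\end{proof}

\section{Control Problem Formulation and Solution Strategy}\label{sec:problem}

Consider $N$ copies of~\eqref{eq:model} with the same $F$, $G$ and $b$. They start at rest with distinct phases:
\begin{equation}\label{eq:init}
b(0)=e_3,\qquad R_i(0)=e^{\psi_iJ},\qquad \psi_1<\dots<\psi_N<\psi_1+L .
\end{equation}

\noindent\textbf{Independent Path Following Problem.}
Given Lipschitz references $r_i(t)$ and unknown bounded drifts $d_i(t)$, find an admissible field that keeps the errors $\varepsilon_i=p_i-r_i$ small, or at least bounded.

\medskip
The velocity demanded of the swimmers is $v=\dot r-d\in(\R^3)^N$. A \emph{position feedback} consists of a finite list of admissible field paths from $e_3$ to $e_3$, and a rule that picks the next path from the value of $\varepsilon$ whenever one path ends. The list may depend on $F,G,\Omega$ and the phases in~\eqref{eq:init}. Orientations are not measured during the motion.

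\begin{theorem}\label{thm:main}
Assume \textbf{A1} and \textbf{A2}, and let $\Omega>0$. There is $c_0>0$, depending only on $F,G,\Omega$, such that the following hold for every $N$ and all phases~\eqref{eq:init}.
\begin{enumerate}
\item[(a)] For every $\eta>0$ there are $c>0$ and a position feedback such that $\|v(t)\|_\infty\le c$ for all $t$ implies $\limsup_{t\to\infty}\|\varepsilon(t)\|_\infty\le\eta$. If also $\varepsilon(0)=0$, then $\|\varepsilon(t)\|_\infty\le\eta$ for all $t$.
\item[(b)] There are $B<\infty$ and a position feedback such that $\|v(t)\|_\BV\le c_0$ for all $t$ implies $\limsup_{t\to\infty}\|\varepsilon(t)\|_\infty\le B$.
\item[(c)] If $\Omega>\Omega_-$, then (b) holds under the weaker condition $\|v(t)\|_\infty\le c_0$.
\item[(d)] If $\Omega\le f_2/(20K^2)$, then every admissible field gives, at all times,
\[
\|\dot p-d\|_\BV\le C_0:=(1+32\pi)|G| .
\]
\end{enumerate}
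The constants $c$ and $B$ may depend on $N$ and on the phases.
\end{theorem}

Consider straight lines and $d=0$. Let $V_N$ be the supremum of the speeds $V$ such that, for all unit vectors $n_1,\dots,n_N$, some admissible field keeps every $p_i(t)-Vtn_i$ bounded.

\begin{corollary}\label{cor:speed}
Under the assumptions of Theorem~\ref{thm:main},
\[
\frac{c_0}{2N-1}\le V_N\le\frac{C_0}{2N-1}\quad\text{if }\Omega\le\frac{f_2}{20K^2},
\qquad\quad
c_0\le V_N\le|G|\quad\text{if }\Omega>\Omega_- .
\]
\end{corollary}

\begin{proof}
We have $\|(n_i)\|_\BV\le2N-1$, with equality for $n_i=(-1)^ie_1$. Apply (b), (c), the time average of (d), and $|\dot p_i|\le|G|$.
\end{proof}

\noindent\textbf{Solution Strategy.}
\begin{itemize}
\item[]\textbf{Step 1:} We show that arbitrarily slow fields approximate every order-preserving change of the phases, combined with every phase-dependent displacement.
\item[]\textbf{Step 2:} We show that every reordering of the phases is possible if $\Omega>\Omega_-$.
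\item[]\textbf{Step 3:} We gather the phases into two clusters and drive the clusters in opposite directions, at a speed independent of their sizes. A feedback selects the clusters.
\item[]\textbf{Step 4:} We show that a slow field cannot stretch the rest circle beyond a fixed length, which gives the speed limit.
\end{itemize}

\section{Independent Path Following Control Problem Solution}\label{sec:solution}

The drift does not affect the orientations, so we compute all displacements with $d=0$ and add the drift at the end.

\subsection{Step 1: Phase maps and displacements}

A \emph{maneuver} is a piecewise continuous $u:[0,T]\to\R^3$ with $|u_\perp|\le\Omega$. It generates the admissible field $b=Qe_3$, where $\dot Q=Q[u]$. It is a \emph{wait} if $u=0$, and a \emph{loop} if it takes $Q=I$ back to $I$.

We describe a rest state by $(Q,\psi,p)$, meaning $b=Qe_3$ and $R=Qe^{\psi J}$. Apply a maneuver, followed by an infinite wait, to all rest states. If $Q(T)^\top R(T)\in\B$ for every $\psi$, Proposition~\ref{prop:relax} yields a smooth \emph{limit map}
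\begin{equation}\label{eq:map}
\Phi=(O,\phi,D):\quad(Q,\psi,p)\mapsto\big(QO,\ \phi(\psi),\ p+QD(\psi)\big).
\end{equation}
We give maps of this form the $C^\infty$ topology. The corresponding vector fields $Y=(a,h,g)$ are $\dot Q=Q[a]$, $\dot\psi=h(\psi)$, $\dot p=Qg(\psi)$, with bracket
\begin{equation}\label{eq:bracket}
[(a,h,g),(\tilde a,\tilde h,\tilde g)]
=(a\times\tilde a,\ h\tilde h'-\tilde hh',\ a\times\tilde g-\tilde a\times g+h\tilde g'-\tilde hg').
\end{equation}

We measure the motion of $(R,p)$ in the product metric of $\SO\times\R^3$. Let $|\Phi|$ be the largest distance by which $\Phi$ moves a swimmer, and let $\|Y\|=\max_\psi(|a+he_3|^2+|g|^2)^{1/2}$. The \emph{excursion} of a maneuver is the supremum, over $\psi$ and $t\ge0$, of the distance of a swimmer from its initial rest state. Let $\cost(\Phi)\in[0,\infty]$ be the infimum of the lower limits of the excursions, over all sequences of maneuvers whose limit maps tend to $\Phi$.

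The cost is lower semicontinuous, and $|\Phi|\le\cost(\Phi)$. Joining two maneuvers by a long wait shows that
\begin{equation}\label{eq:cost}
\cost(\Phi_2\circ\Phi_1)\le\max\{\cost(\Phi_1),\ |\Phi_1|+\cost(\Phi_2)\}.
\end{equation}
Following the idea of the Lie saturate~\cite{J}, we set
\[
\W=\{Y:\cost(e^{tY})\le t\|Y\|\text{ for all }t\ge0\},\qquad \mathfrak e=\W\cap(-\W).
\]

\begin{lemma}\label{lem:euler}
Let $\Phi_s=\id+s^kY+O(s^{k+1})$ be a smooth family of maps~\eqref{eq:map}, with $\cost(\Phi_s)\to0$ as $s\downarrow0$. Then $Y\in\W$. Moreover, $\W$ is a closed convex cone and $\mathfrak e$ is a Lie algebra.
\end{lemma}

\begin{proof}
Take $s^k=t/n$. The convergence of Euler's method, applied to the flow and its variational equations, shows that $\Phi_s^j$ approaches $e^{(jt/n)Y}$ in $C^\infty$, uniformly in $j\le n$. By~\eqref{eq:cost},
\[
\cost(\Phi_s^n)\le\max_{j<n}|\Phi_s^j|+\cost(\Phi_s)\le t\|Y\|+o(1).
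\]
Lower semicontinuity gives $Y\in\W$, and also shows that $\W$ is closed. For sums and brackets, apply the first assertion to $e^{sY}\circ e^{s\tilde Y}$ and to the group commutator.
\end{proof}

For $a\in\R^2$, put $\Gamma_\psi=e^{\psi J}\Gamma e^{-\psi J}$ and
\[
Y_a=(a,\ a\cdot e^{\psi J}\kappa,\ \Gamma_\psi a),\qquad Z=(e_3,-1,0).
\]
Formula~\eqref{eq:bracket} gives
\begin{equation}\label{eq:C}
C:=[Y_{e_1},Y_{e_2}]-Z=(0,K^2,e^{\psi J}\ell),\qquad
\ell=(\Gamma+J\Gamma J)\kappa+(\tr\Gamma)e_3 .
\end{equation}

Our basic maneuver is the \emph{ramp} $u=(s/T)a$ on $[0,T]$, where $a=(\cos\theta,\sin\theta)$. It is admissible for $|s|\le\Omega T$ and has excursion $O(s)$. Rescaling time shows that its limit map $\Phi_{s,T}$ is smooth in $(s,T)$ for small $s$, up to and including $T=0$. The value $T=0$ is a jump of the field, and we use it only to compute Taylor coefficients. Put $\delta=(f_1-f_2)/(f_1+f_2)\in(0,1)$.

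\begin{lemma}\label{lem:ramp}
There is a continuous function $\delta_T$ with $\delta_0=\delta$ such that
\begin{equation}\label{eq:ramp}
e^{-sY_a}\circ\Phi_{s,T}=\id+\tfrac14\delta_Ts^2\sin(2\theta-2\psi)\,C+O(s^3).
\end{equation}
The algebra $\mathfrak e$ contains $Z$, all $Y_a$, $C$, $(\cos2\psi)C$ and $(\sin2\psi)C$.
\end{lemma}

\begin{proof}
Follow one swimmer and write $R=Pe^{\varphi J}$, where $\dot\varphi=\omega_3$, $\varphi(0)=\psi$ and $P(0)=Q(0)$. By~\eqref{eq:normal}, $x=(P,\varphi,p)$ satisfies the exact equation $\dot x=Y_{\tilde w(t)}(x)$ with $\tilde w=e^{\varphi J}w$. Put
\[
W(t)=\int_0^t\tilde w,\qquad
\mathcal A=\frac12\int_0^\infty(W_1\dot W_2-W_2\dot W_1)\,dt .
\]
Since $\int_0^\infty|\tilde w|=O(s)$, two iterations of the integral equation give
\[
x(\infty)=\exp\big(Y_{W(\infty)}+\mathcal A\,[Y_{e_1},Y_{e_2}]\big)x(0)+O(s^3).
\]
In particular $P(\infty)=Q(0)e^{[W(\infty)]}e^{\mathcal AJ}+O(s^3)$. The dipole ends parallel to the field, so $P(\infty)e_3=Q(0)e^{s[a]}e_3$, and therefore $W(\infty)=sa+O(s^3)$. The limit map describes the same rest state in the frame $Q(0)e^{s[a]}$. Up to $O(s^3)$, this change of frame is $e^{-\mathcal AZ}$. Hence the left side of~\eqref{eq:ramp} is $\id+\mathcal AC+O(s^3)$.

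Let $\mu=e^{-\psi J}a$. To first order in $s$, equation~\eqref{eq:beta} reads $\dot\tau_j=-f_j\tau_j+(s/T)\mu_j\mathbf 1_{[0,T]}$. Thus $\mathcal A=\frac12\delta_Ts^2\mu_1\mu_2+O(s^3)$, where $\delta_T$ depends only on $T,f_1,f_2$ and is continuous in $T$. For $T=0$ we have $w_j=s\mu_jf_je^{-f_jt}$ to first order, which gives $\delta_0=\delta$. Since $\mu_1\mu_2=\frac12\sin(2\theta-2\psi)$, this proves~\eqref{eq:ramp}.

The maneuvers $u=\pm e_3$ realize $\pm Z$ without moving anything. Fix $T>0$ with $\delta_T>0$. Lemma~\ref{lem:euler} first gives $Y_a\in\W$ for all $a$, so $Y_a,C\in\mathfrak e$. It then gives $\sin(2\theta-2\psi)C\in\W$ for all $\theta$.
\end{proof}

\begin{proposition}\label{prop:all}
The cone $\W$ contains every smooth $L$-periodic field $(a,h,g)$.
\end{proposition}

\begin{proof}
Let $\mathcal T$ be the space of real $L$-periodic trigonometric polynomials. Let $\mathfrak g\subset\mathfrak e$ be the Lie algebra generated by the fields in Lemma~\ref{lem:ramp}. Its elements have coefficients in $\mathcal T$.

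\emph{Rotations and phases.}
Project $\mathfrak g$ to the components $(a,h)$. The image contains $(0,1)$, $(0,\cos2\psi)$, $(0,\sin2\psi)$ and $(e_3,0)$. Bracketing the last with the images of the $Y_a$ gives $(Ja,0)$. So the image is $\so\oplus\mathfrak w$, where $\mathfrak w$ is generated by $1,\cos2\psi,\sin2\psi$ and the functions $a\cdot e^{\psi J}\kappa$. Recall that
\begin{equation}\label{eq:witt}
[e^{ij\psi}\partial_\psi,e^{ik\psi}\partial_\psi]=i(k-j)e^{i(j+k)\psi}\partial_\psi .
\end{equation}
Hence $\mathfrak w=\mathcal T$ if $\kappa\neq0$, and $\mathfrak w=\operatorname{span}\{1,\cos2\psi,\sin2\psi\}$ if $\kappa=0$.

\emph{Displacements.}
The space $\{g:(0,0,g)\in\mathfrak g\}$ is invariant under the action $g\mapsto a\times g+hg'$ of $\so\oplus\mathfrak w$. Products of the matrices $[a]$ span $\R^{3\times3}$, so this space is $\mathcal V\otimes\R^3$ for a $\mathfrak w$-invariant $\mathcal V\subset\mathcal T$. If $\mathcal V$ contains a nonconstant function, its complexification contains $e^{\pm ik\psi}$ for some $k\ne0$. Applying $e^{\pm2\pi i\psi/L}\partial_\psi$ repeatedly then gives $\mathcal V=\mathcal T$.

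Suppose instead that $\mathcal V$ contains only constants, and write $\equiv$ for equality modulo constants. For $(a,h,g)\in\mathfrak g$, the class of $g$ is then a linear function $z(a,h)$, and $z$ is a $1$-cocycle by~\eqref{eq:bracket}. Whitehead's first lemma states that a $1$-cocycle of a semisimple Lie algebra with values in a finite-dimensional module is a coboundary. So $z(a,0)\equiv a\times r$ for some $r\in\mathcal T\otimes\R^3$. Since $(a,0)$ and $(0,h)$ commute, $a\times(z(0,h)-hr')\equiv0$ for all $a$. Therefore
\[
g\equiv a\times r+hr'\qquad\text{for all }(a,h,g)\in\mathfrak g .
\]
Applied to $C$ and $(\cos2\psi)C$, this gives $K^2r'=e^{\psi J}\ell$. Averaging over $\psi$ yields $\tr\Gamma=\ell_3=0$, and so $r\equiv e^{\psi J}r_0$ with $r_0\in\R^2$. For $Y_a$, the third component says that $a\times e^{\psi J}r_0$ is constant, so $r_0=0$. The other components then say that $\Gamma_\psi$ is constant. A symmetric traceless matrix that commutes with rotations is zero, contrary to \textbf{A1}.

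Thus $\mathcal V=\mathcal T$. Since $\W$ is closed, the proof is complete if $\kappa\ne0$.

\emph{The case $\kappa=0$.}
By~\eqref{eq:witt}, it remains to produce the fourth harmonics in $h$. Write $\Phi_{s,T}=(O_s,\phi_s,D_s)$ for the ramp with $a=e_2$. The fields already found cancel $O_s$ and $D_s$, so $(I,\phi_s,0)$ has cost $O(s)$ when $T>0$. Rotation invariance and the half-turn symmetry give $\phi_{-s}(\psi)=\phi_s(\psi+\pi)-\pi=\phi_s(\psi)$. By~\eqref{eq:ramp}, therefore,
\begin{equation}\label{eq:fourth}
\exp\big(-\tfrac14\delta_Ts^2\sin2\psi\,\partial_\psi\big)\circ\phi_s=\id+s^4h_T+O(s^6).
\end{equation}
Here $h_T$ is continuous in $T\ge0$, and $(0,h_T,0)\in\W$ for $T>0$.

We compute $h_0$. After the jump, $\vartheta(Q^\top R)=\psi$ and $\tau=\sin s\,(\sin\psi,\cos\psi)$. In the time $\tilde t$ defined by $d\tilde t=\beta_3\,dt$, equation~\eqref{eq:beta} gives $\tau_j=\tau_j(0)e^{-f_j\tilde t}$. Using~\eqref{eq:twist} and $1/(\beta_3+\beta_3^2)=\frac12+\frac38|\tau|^2+O(|\tau|^4)$, we obtain
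\begin{align*}
\phi_s(\psi)-\psi
&=(f_1-f_2)\int_0^\infty\frac{\tau_1\tau_2}{\beta_3(1+\beta_3)}\,d\tilde t\\
&=\frac\delta4\sin^2\!s\,\sin2\psi
+\frac{3(f_1-f_2)}{16}s^4\sin2\psi
\Big(\frac{\sin^2\psi}{3f_1+f_2}+\frac{\cos^2\psi}{f_1+3f_2}\Big)+O(s^6).
\end{align*}
The coefficient of $s^4\sin4\psi$ is $3\delta^2/(32(4-\delta^2))$. In $\exp(\frac14\delta s^2\sin2\psi\,\partial_\psi)$ it is $\delta^2/32$. The coefficient of $\sin4\psi$ in $h_0$ is the difference,
\[
-\frac{\delta^2(1-\delta^2)}{32(4-\delta^2)}\ne0 .
\]
So $h_T$ has a nonzero fourth harmonic for some $T>0$. Rotating $a$ shows that $(0,h_T(\cdot-\theta),0)\in\W$ for all $\theta$. Integrate these fields against $1+\cos4(\theta-\theta_0)\ge0$ and subtract the constant term, which lies in $\mathfrak e$. As $\theta_0$ varies, this gives $\pm\cos4\psi$ and $\pm\sin4\psi$.
\end{proof}

We now return to finite time. A loop acts on a swimmer by $(R,p)\mapsto(\Psi(R),p+\Delta(R))$. If $\kappa=0$, we identify $R$ with $Re^{\pi J}$ whenever phases are taken in $\T$.

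\begin{corollary}\label{cor:real}
Let $\phi$ be an orientation-preserving diffeomorphism of $\T$, and let $D:\T\to\R^3$ be smooth. There is a sequence of loops with
\[
\Psi\to e^{\phi(\Theta)J},\qquad \Delta\to\Lambda+D(\Theta)\qquad\text{in }C^\infty_{\rm loc}(\B).
\]
This remains true if arbitrary waits are appended. If $(I,\phi,D)=e^Y$, the loops can be chosen so that a swimmer starting at $R$ strays by at most $\|Y\|+o(1)$ more than it does under a constant field, locally uniformly in $R\in\B$.
\end{corollary}

\begin{proof}
Join $\id$ to $\phi$ by a smooth isotopy, and freeze its generating field on short time intervals. This expresses $(I,\phi,0)$ as a limit of products of flows $e^{t_jY_j}$ with $\sum t_j\|Y_j\|$ bounded. So $(I,\phi,D)$ has finite cost. Take maneuvers whose limit maps tend to it and whose excursions tend to its cost. Their net rotations $O$ tend to $I$, so a constant $u=o(1)$ of unit duration closes them into loops. Finally, add sufficiently long waits at both ends and apply Proposition~\ref{prop:relax}.
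\end{proof}

The same argument applies to $(O,\id,0)$. Hence a maneuver that leaves finitely many swimmers with $Q^\top R_i\in\B$ can be extended to a loop that leaves them arbitrarily near the rest states with phases $\Theta(Q^\top R_i)$.

\subsection{Step 2: Reordering above the lower step-out frequency}

For $N$-tuples of distinct points of $\T$, write $\psi\leadsto\psi^*$ if loops take the rest orientations with phases $\psi$ arbitrarily close to those with phases $\psi^*$. This relation is transitive. By Corollary~\ref{cor:real}, it holds whenever the tuples have the same cyclic order.

Put $X_b(S)=S[F(e_3\times S^\top b)]$ and $U_a(S)=[a]S$. The relative orientation $S=Q^\top R$ obeys
\begin{equation}\label{eq:S}
\dot S=X_{e_3}(S)-U_u(S).
\end{equation}
Let $\Lie$ be the Lie algebra of analytic vector fields on $\SO$ generated by $X_{e_3}$ and all $U_a$. It contains every $X_b$, since $[U_a,X_b]=-X_{a\times b}$. We let $\Lie$ act diagonally on $\SO^N$. The next proof uses the isotropy method from the theory of Cartan's infinite Lie algebras~\cite{SS}.

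\begin{lemma}\label{lem:rank}
For every $N$, there are $N$ points of the rest circle, with distinct phases in $\T$, at which $\Lie$ spans the tangent space of $\SO^N$.
\end{lemma}

\begin{proof}
\emph{The algebra $\Lie$ is infinite-dimensional.}
Otherwise, take a tuple $x$ of $n>\dim\Lie$ rest orientations with distinct phases. By Nagano's theorem~\cite{nagano}, the orbit of $x$ is an immersed submanifold whose tangent spaces are the evaluations of $\Lie$. Its dimension is therefore less than $n$. Take a compact coordinate ball about $x$ in the orbit. Its boundary has positive distance from $x$ in $\SO^n$. Since $\dot R_i=X_b(R_i)$, maneuvers of small excursion keep $(R_i)$ in this ball, and so do their limits. By Proposition~\ref{prop:all}, these limits fill a neighborhood of $x$ in the $n$-torus of rest orientations. This contradicts the dimension bound.

\emph{Linear isotropy.}
Near $I$, use the coordinates $(x_0,x_1,x_2)\mapsto e^{x_0J}e^{[x_1E_1+x_2E_2]}$. The rest circle is the $x_0$-axis, and along it $\partial_j=S[E_j]$. Let $\mathfrak l_k$ be the space of degree-$k$ Taylor terms of those fields of $\Lie$ that vanish to order at least $k$ at $I$.

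The field $X_b-U_{F(e_3\times b)}$ vanishes at $I$, and its linear part is the matrix $A_b$ of~\eqref{eq:var}. In the basis $E_0,E_1,E_2$ we have $A_{e_3}=\diag(0,-f_1,-f_2)$. Using $E_1\times E_2=e_3-\kappa$, we also find
\[
(A_{e_1})_{10}=f_1-f_2,\quad (A_{e_1})_{01}=f_2K^2,\quad
(A_{e_2})_{20}=f_2-f_1,\quad (A_{e_2})_{02}=f_1K^2 .
\]
A subspace invariant under $A_{e_3}$ is spanned by basis vectors, and these four entries are nonzero. So $\mathfrak l_1$ is irreducible. The eigenvalue $-f_1$ of $\operatorname{ad}A_{e_3}$ is simple. Projecting $A_{e_1}$ onto its eigenspace shows that $\mathfrak l_1$ contains a nilpotent matrix of rank one. The traceless elements of an irreducible subalgebra of $\mathfrak{gl}(3,\R)$ form a conjugate of $\so$, $\mathfrak{so}(2,1)$ or $\mathfrak{sl}(3,\R)$. The first two contain no matrix of rank one. Hence $\mathfrak l_1\supset\mathfrak{sl}(3,\R)$, and every $\mathfrak l_k$ is invariant under $\mathrm{SL}(3,\R)$.

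\emph{Restriction to the rest circle.}
Since $\Lie$ is analytic and infinite-dimensional, $\mathfrak l_k\ne0$ for arbitrarily large $k$. If a nonzero $V\in\mathfrak l_k$ is radial, say $V(x)=q(x)x$, then $\partial_0V\in\mathfrak l_{k-1}$ is not radial. So for arbitrarily large $k$ there are $V\in\mathfrak l_k$ and $x$ with $x$ and $V(x)$ linearly independent. Acting by $\mathrm{SL}(3,\R)$, we may assume $x=(1,0,0)$ and $V(x)=(1,1,1)$. Along the rest circle, each component of the corresponding field of $\Lie$ then vanishes to order exactly $k$ at $I$. Thus, for $j=0,1,2$, the $E_j$-components of the fields of $\Lie$ along the circle form an infinite-dimensional space $H_j$ of analytic functions.

Along the circle, $X_{e_3}$ vanishes and $\operatorname{ad}X_{e_3}$ multiplies the three components by $0,f_1,f_2$. Polynomials in this operator therefore isolate each component. Choose $N$ independent functions $h_m\in H_j$. The analytic function $\det(h_m(\psi_i))$ is not identically zero. For generic phases, all three such determinants are nonzero, which proves the lemma.
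\end{proof}

\begin{proposition}\label{prop:shuffle}
If $\Omega>\Omega_-$, then $\psi\leadsto\psi^*$ for any two $N$-tuples of distinct phases.
\end{proposition}

\begin{proof}
Let $N\ge2$, and let $\psi^0$ be the tuple of Lemma~\ref{lem:rank}, labeled in cyclic order. Let $\Sigma$ be the set of permutations $\sigma$ with $\psi^0\leadsto(\psi^0_{\sigma(i)})_i$. Because the swimmers are identical, $\Sigma$ is closed under composition, so it is a group. It contains the cyclic shift. It suffices to show that it also contains an adjacent transposition.

Krener's theorem~\cite{krener} states that if the Lie algebra of a control system has full rank at a point, then the set reachable from that point has nonempty interior. Apply it to $N$ copies of~\eqref{eq:S} starting from $\psi^0$. The interior $\mathcal R\subset\SO^N$ is nonempty, and every maneuver maps it into itself.

From any point of $\mathcal R$, the first swimmer can be steered to $\beta=-e_3$. Indeed, if it is not already there, a wait brings $\beta$ close to $e_3$. Since $\Omega>\Omega_-$, the open set $\{\beta:|F(e_3\times\beta)|<\Omega\}$ contains a whole meridian from $e_3$ to $-e_3$. In~\eqref{eq:beta}, the control $\nu$ is an arbitrary tangent vector of length at most $\Omega$. So $\beta$ can follow any smooth path in this set at low speed.

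Hence $\mathcal R$ contains a product $\mathcal O_1\times\dots\times\mathcal O_N$ of open sets in which $\mathcal O_1$ meets the circle $\{q_0+iq_3=0\}$. For $i\ge2$, choose points of $\mathcal O_i\cap\B$ whose phases $\Theta$ are distinct in $\T$. The set $\mathcal O_1\cap\B$ contains a small closed curve on which $q_0+iq_3$ winds once around zero. On this curve $\vartheta$ has degree two, and so does $\Theta$, by Proposition~\ref{prop:relax}. Thus the first swimmer can be given \emph{any} phase while the other phases stay fixed.

Place it immediately before, or immediately after, the second swimmer, and extend each of the two maneuvers to a loop. We obtain two elements of $\Sigma$ that differ by an adjacent transposition.
\end{proof}

\subsection{Step 3: Position feedback}

A \emph{pattern} is a vector $\mathbf a=(\sigma_1e_j,\dots,\sigma_Ne_j)$ with $\sigma_i=\pm1$ and $j\in\{1,2,3\}$. For the norm $\|\cdot\|_\infty$, let $\mathcal E$ consist of all patterns. For $\|\cdot\|_\BV$, let it consist of those with at most one sign change.

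In both cases the convex hull of $\mathcal E$ contains the ball of radius $1/3$. To see this, treat the three coordinates separately. The first case is clear. In the second, write a scalar sequence as
\[
x_i=\tfrac12(x_1+x_N)+\sum_{k<N}\tfrac12(x_{k+1}-x_k)\operatorname{sign}(i-k-\tfrac12),
\]
and note that the absolute values of the coefficients sum to at most $\|x\|_\BV$.

\begin{lemma}\label{lem:feedback}
Let $\|\cdot\|$ be either norm, and let $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_N$ contain the initial orientations. Suppose that for each $\mathbf a\in\mathcal E$ there are $M_{\mathbf a}>0$ and a loop of duration $T_{\mathbf a}$ that maps $\mathcal U$ into itself and satisfies
\begin{equation}\label{eq:library}
\big\|(\Delta(R_i))_i-M_{\mathbf a}\mathbf a\big\|<M_{\mathbf a}/12\quad\text{on }\mathcal U .
\end{equation}
Whenever a loop ends, start one whose pattern minimizes $\varepsilon\cdot\mathbf a$. If $\|v\|\le\min_{\mathbf a}M_{\mathbf a}/(12T_{\mathbf a})$, then eventually $|\varepsilon|\le C_N\max_{\mathbf a}M_{\mathbf a}$ at the switching times, where $C_N$ depends only on $N$. If $\varepsilon(0)=0$, this holds at all switching times.
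\end{lemma}

\begin{proof}
One loop gives $\varepsilon^+=\varepsilon+M_{\mathbf a}(\mathbf a+z)$ with $\|z\|\le1/6$. In the dual norm, $\varepsilon\cdot\mathbf a\le-\frac13\|\varepsilon\|_*$. Hence
\[
|\varepsilon^+|^2\le|\varepsilon|^2-\tfrac13M_{\mathbf a}\|\varepsilon\|_*+2NM_{\mathbf a}^2 .
\]
If $\|\varepsilon\|_*\ge12N\max M_{\mathbf a}$, then $|\varepsilon|^2$ decreases by at least a fixed positive amount. Otherwise $|\varepsilon^+|\le C_N\max M_{\mathbf a}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $M>0$, and choose disjoint closed arcs $I_i$ centered at the $\psi_i$. Choose $h$ with $|h|\le M$ that points into each $I_i$ at its endpoints. For a pattern $\mathbf a$, choose $g$ with $|g|\le M$ and $g=M\mathbf a_i$ on $I_i$. The time-one map of $(0,h,g)$ sends $I_i$ into its interior, with displacement $M\mathbf a_i$.

Let $\mathcal U_i=\{\Theta\in I_i,\ \beta_3\ge1-\varsigma\}$, with $\varsigma>0$ so small that a swimmer in $\mathcal U_i$ strays by less than $M/24$ under a constant field. Corollary~\ref{cor:real} gives loops that map $\mathcal U$ into its interior, satisfy~\eqref{eq:library} with $M_{\mathbf a}=M$, and move no swimmer by more than $2M$ at any time. By Lemma~\ref{lem:feedback}, the error is at most $(C_N+3)M$, including between switching times. Take $M=\eta/(C_N+3)$.
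\end{proof}

For (b) and (c), the ratio $M_{\mathbf a}/T_{\mathbf a}$ must be bounded below independently of $N$. We move two tight clusters of phases for a long time. The phases within a cluster must not merge, because they will be separated again later. We therefore contract each cluster during the first half of the trip and expand it during the second half.

Fix opposite points $\alpha_\pm\in\T$. Near the rest circle, use the coordinates $x=16(\Theta-\alpha_\pm)/L$ and $y=\tau/\varsigma$. The two arcs $|x|\le3$ are disjoint. Fix $\varsigma$ so small that $|\Lambda|\le1/100$ on the two boxes $\mathcal K_\pm=\{|x|\le1,\ |y|\le1\}$. A \emph{flat graph} is a curve $y=\gamma(x)$ in a box, with $|\gamma|,|\gamma'|,|\gamma''|\le1$. We call the points $(0,0)$ and $(\frac18,0)$ of each box its \emph{markers}.

\begin{lemma}\label{lem:cruise}
There are $T_0$ and $C_1$, depending only on $F,G,\Omega$, with the following property. For every integer $M\ge1$ and every $j\in\{1,2,3\}$, there is a loop of duration $MT_0$ such that, on every flat graph joining the markers of $\mathcal K_\pm$:
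\begin{enumerate}
\item[(i)] all points end in $\mathcal K_\pm$, and the final $x$-coordinate has derivative at least $1/9$ with respect to the initial one;
\item[(ii)] all displacements are within $C_1$ of a vector $D_\pm$, which is independent of the graph and satisfies $|D_\pm\mp Me_j|\le M/50$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda_\pm\in\{\frac12,2\}$ and $\mu_\pm\in\{0,\pm\frac12,\pm1\}$, chosen independently for the two boxes. Corollary~\ref{cor:real} gives a loop whose map on $\mathcal K_\pm$ is arbitrarily $C^2$-close to $(x,y)\mapsto(\lambda_\pm x+\mu_\pm,0)$, and whose displacement there is within $1/50$ of $\pm e_j$. Fix one such loop for each of the finitely many choices, and append waits to give them a common duration $T_0$.

By the chain rule, sufficiently good approximations send every flat graph to a graph with the same bounds on $\gamma,\gamma',\gamma''$. Moreover, the induced map $\chi$ of $x$-coordinates satisfies
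\[
|\chi-\lambda x-\mu|,\quad|\chi'-\lambda|,\quad|\chi''|\ \le\ 1/10 .
\]

We concatenate $M$ of these loops, chosen in advance by following the markers. In either box, let $x_n$ and $x_n+l_n$ be the $x$-coordinates of the markers after $n$ loops. Put $\bar l_n=\frac18(2/3)^{\min(n,M-n)}$. For the next loop take $\lambda=2$ if $l_n<\bar l_n$ and $\lambda=\frac12$ otherwise, and take $\mu$ with $|\lambda x_n+\mu|\le\frac14$.

In the first case, $l_n/\bar l_n$ is multiplied by a factor in $[1.9\cdot\frac23,\,2.1\cdot\frac32]\subset[1,4]$. In the second case, the factor lies in $[0.4\cdot\frac23,\,0.6\cdot\frac32]\subset[\frac14,1]$. By induction,
\[
|x_n|\le\tfrac12,\qquad \tfrac14\le l_n/\bar l_n\le4 .
\]
So the graphs stay in their boxes, $\sum_nl_n\le3$, and $l_M\ge l_0/4$.

We now use the classical distortion estimate for interval maps. Since $|(\log\chi')'|\le\frac14$, the logarithm of the derivative of the composite map varies by at most $\frac14\sum l_n\le\frac34$. The mean of this derivative is $l_M/l_0\ge\frac14$. It is therefore at least $e^{-3/4}/4>1/9$ everywhere, which proves (i).

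Let $D_\pm$ be the total displacement of the first marker. After $n$ loops, every point of the graph is within $2l_n$ of that marker. The finitely many displacement functions are Lipschitz on the boxes, and $\sum l_n\le3$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
For each $\mathbf a=(\sigma_ie_j)_i\in\mathcal E$ we build a loop in three parts.

\emph{Gathering.}
Choose distinct target phases $\psi_i^*$ strictly between the markers of $\mathcal K_{\sigma_i}$. In case (b) the signs change at most once, so the targets can be given the cyclic order of $\psi$. In case (c) we use Proposition~\ref{prop:shuffle}. In both cases $\psi\leadsto\psi^*$.

Choose small neighborhoods of the target orientations with two properties. Their $x$-ranges are separated by some $\varrho>0$. Also, for any choice of one point from each neighborhood, the points in a given box lie on a flat graph joining its markers. The second property follows by interpolation with bump functions, once $|y|$ is small enough. Fix a loop that takes the initial orientations into the interiors of these neighborhoods. After doing this for all patterns, choose a compact product neighborhood $\mathcal U$ of the initial orientations that each of these loops maps into its target neighborhoods.

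\emph{Travel.}
Apply the loop of Lemma~\ref{lem:cruise}. By (i), the $x$-ranges of the images of the $\mathcal U_i$ lie in intervals that keep their order and have gaps of at least $\varrho/9$, for every $M$. Pass to a subsequence $M\to\infty$ along which the endpoints of these intervals converge. Along its tail, the image of $\mathcal U_i$ lies in $\mathcal K_{\sigma_i}\cap\{\Theta\in I_i\}$, where the $I_i$ are disjoint closed arcs independent of $M$.

\emph{Return.}
The tuple $\psi^{**}$ of midpoints of the $I_i$ has the cyclic order of $\psi^*$, so $\psi^{**}\leadsto\psi$. Thus some loop maps a neighborhood of the rest orientations $\psi^{**}$ into the interior of $\mathcal U$. Apply Corollary~\ref{cor:real} to a diffeomorphism that shrinks each $I_i$ toward its midpoint. This gives a loop that maps the product of the sets $\mathcal K_{\sigma_i}\cap\{\Theta\in I_i\}$ into that neighborhood. Neither loop depends on $M$.

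The concatenation maps $\mathcal U$ into its interior and has duration $MT_0+O(1)$. By (ii), its displacement differs from $M\mathbf a$ by $(D_{\sigma_i}-\sigma_iMe_j)_i+O(1)$. This has norm at most $3M/50+O(1)$, since in case (b) the sequence has at most one jump. The $O(1)$ terms depend on $N$ but not on $M$. For a large $M=M_{\mathbf a}$ in the subsequence, \eqref{eq:library} holds and $T_{\mathbf a}\le2MT_0$. Lemma~\ref{lem:feedback} now gives (b) and (c) with $c_0=1/(24T_0)$, because the error changes by a bounded amount between switching times.
\end{proof}

\begin{remark}\label{rem:robust}
Each feedback uses finitely many loops, which map a compact set into its interior and satisfy strict inequalities. Hence (a)--(c) persist if the field paths are smoothed, or if the dynamics of each swimmer are slightly perturbed. The margin depends on $N$. They also hold for all initial orientations in $\mathcal U$. By Proposition~\ref{prop:relax}, an initial wait therefore extends the asymptotic statements to almost every known tuple of initial orientations.
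\end{remark}

\subsection{Step 4: The speed limit for slow fields}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Let $R(t,\psi)$ be the solution starting at $e^{\psi J}$, and write $\partial_\psi R=R[\xi]$. Then $\xi$ solves~\eqref{eq:var} with $\xi(0)=e_3$, and it never vanishes. Since $|\partial_\psi(RG\tau)|\le2|G||\xi|$,
\begin{equation}\label{eq:length}
\|\dot p-d\|_\BV\le|G|+2|G|\int_0^{2\pi}|\xi|\,d\psi .
\end{equation}
We bound this integral uniformly in time. Put $\rho=\Omega/f_2\le1/(20K^2)$.

\emph{Bounds on the motion.}
Since $|\nu_3|\le\Omega|\tau|$, equation~\eqref{eq:beta} gives $\dot\beta_3\ge|\tau|(f_2|\tau|-\Omega)$. Hence, for any $\rho<1$,
\begin{equation}\label{eq:sync}
|\tau|=|\beta_\perp|\le\rho,\qquad\beta_3\ge\sqrt{1-\rho^2}.
\end{equation}
In our case $\beta_3>0.9$ and $|w_2|\le\Omega$. If $|w_1|=\sqrt3\,\Omega$, then $|w|\le2\Omega$, and~\eqref{eq:beta} gives
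\[
\tfrac{d}{dt}|\tau_1|\le(-0.9\sqrt3+2|\kappa|\rho+1)\,\Omega<0 .
\]
So $|w|\le2\Omega$ and $|\omega|\le2K\Omega$ at all times.

\emph{An invariant cone.}
Write $\xi=\zeta E_0+\xi_1E_1+\xi_2E_2$, so that $\zeta=(e_3-\kappa)\cdot\xi$. Consider the cone $|\xi_1|,|\xi_2|\le\zeta/(2K)$. In it, $|\xi|\le\zeta+K|\xi_\perp|\le2\zeta$ and $|\xi\times\omega|\le4K\Omega\zeta$. Equation~\eqref{eq:var} reads
\[
\dot\zeta=(e_3-\kappa)\cdot(\xi\times\omega),\qquad
\dot\xi_j=(\xi\times\omega)_j+f_j(\beta_j\xi_3-\beta_3\xi_j),\quad j=1,2 .
\]
On the face $|\xi_j|=\zeta/(2K)$, therefore,
\[
\frac{d}{dt}\Big(|\xi_j|-\frac{\zeta}{2K}\Big)
\le\Big(6K\Omega+f_j\Big(2\rho-\frac{0.45}{K}\Big)\Big)\zeta
\le\frac{0.3f_2-0.35f_j}{K}\,\zeta<0 .
\]
Thus $\xi$ stays in the cone.

\emph{The length.}
Choose a continuous frame $Q(t)$ with $Q(0)=I$ and $Qe_3=b$. By~\eqref{eq:sync}, the closed curve $\psi\mapsto Q^\top R$ stays in $\B$, so $\vartheta$ increases by exactly $2\pi$ along it. By~\eqref{eq:twist},
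\[
\partial_\psi\vartheta\ge\zeta-(|\kappa|+\rho)|\xi_\perp|
\ge\Big(1-\frac{1.05}{\sqrt2}\Big)\zeta\ge\frac\zeta4\ge\frac{|\xi|}8 .
\]
Hence $\int_0^{2\pi}|\xi|\,d\psi\le16\pi$, and~\eqref{eq:length} completes the proof.
\end{proof}

\section{The Standard Helix and Sharpness of the Hypotheses}\label{sec:helix}

The standard model of a helix with axis $e_1$ and a transverse dipole has $F=\diag(f_1,f_2,f_2)$ with $f_1>f_2$, and $G=\diag(g_0,0,0)$ with $g_0\ne0$; compare~\cite{AK}. It satisfies \textbf{A1} and \textbf{A2}, with $\kappa=0$, $\Omega_-=f_2$ and $\Omega_+=f_1$. For $\Omega\le f_2/20$, Corollary~\ref{cor:speed} gives $V_N\le102|g_0|/(2N-1)$. For $f_2<\Omega<f_1$, it gives $V_N\ge c_0$ for all $N$, although the field never reaches the usual step-out frequency.

For $\Omega<f_2$, every dipole stays within the angle $\arcsin(\Omega/f_2)$ of the field, by~\eqref{eq:sync}. So independent steering is compatible with synchrony. Only the reordering in Step~2 breaks it.

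Hypothesis \textbf{A1} is necessary, since $\Gamma=0$ gives $\dot p=d$. Distinct phases are necessary, since equal phases give equal velocities. The next result shows that (c) also needs \textbf{A2}, and that $\Omega_-$ in (c) cannot be replaced by $\rho\Omega_-$ for any universal $\rho<1$.

\begin{proposition}\label{prop:sharp}
The conclusion of Theorem~\ref{thm:main}(d) also holds in the following cases:
\begin{enumerate}
\item[(i)] $f_1=f_2$, and $\Omega$ is arbitrary;
\item[(ii)] $\kappa=0$, $\Omega=\rho\Omega_-$ with $\rho<1$, and $4(f_1-f_2)<(1-\rho^2)(2f_2-f_1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By~\eqref{eq:length}, it suffices to bound the length of $\psi\mapsto R(t,\psi)$ by $16\pi$. In case (i), the dipole $n=Re_3$ satisfies $\dot n=f_1(b-(b\cdot n)n)$, so it does not depend on $\psi$. The curve is injective and lies in the circle $\{R:Re_3=n(t)\}$. Its length is $2\pi$.

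In case (ii), $\Omega_-=f_2$, and~\eqref{eq:var} becomes
\[
\dot\xi_\perp=(f_1-f_2)\xi_3(\beta_1,-\beta_2)-\beta_3(f_1\xi_1,f_2\xi_2),\qquad
|\dot\xi_3|\le f_1|\xi_\perp| .
\]
By~\eqref{eq:sync}, the ratio $z=|\xi_\perp|/\xi_3$ satisfies $\dot z\le f_1-f_2-f_2\sqrt{1-\rho^2}\,z+f_1z^2$. The right side is negative at $z=\frac12\sqrt{1-\rho^2}$. Hence $z\le\frac12$ and $\partial_\psi\vartheta\ge\xi_3/2\ge|\xi|/3$. The length is at most $6\pi$.
\end{proof}

\section{Concluding Remarks and Future Research Directions}\label{sec:end}

Under \textbf{A1} and \textbf{A2}, identical swimmers with distinct phases can be steered independently by one uniform field. The rate limit decides how fast this can be done. A sufficiently slow field preserves the cyclic order of the phases and allows a speed of order $1/N$. A field that may exceed the lower step-out frequency can reorder them and allows a speed of order one.

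The results have three limitations. First, they are existence theorems, and no simulations or experiments are reported. The constant $c_0$ is not computed. The error bound $B$, the duration of the loops and the margin in Remark~\ref{rem:robust} are not estimated in terms of $N$. Second, the model omits thermal noise and interactions between swimmers. Torques due to weight or flow are covered only when they fall within that margin. Third, apart from Proposition~\ref{prop:sharp}, the order of $V_N$ is not determined for $f_2/(20K^2)<\Omega\le\Omega_-$. Locating the transition in this interval, and finding how many swimmers can be addressed at a given noise level, are natural next problems.

\begin{thebibliography}{99}\small
\bibitem{wang} M.~Wang, T.~Wu, R.~Liu, Z.~Zhang and J.~Liu, Selective and independent control of microrobots in a magnetic field: a review, \emph{Engineering} 24 (2023), 21--38.
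\bibitem{MS} A.~Mohammadi and M.~W.~Spong, Integral line-of-sight path following control of magnetic helical microswimmers subject to step-out frequencies, arXiv:2104.14241 (2021).
\bibitem{mahoney} A.~W.~Mahoney, N.~D.~Nelson, K.~E.~Peyer, B.~J.~Nelson and J.~J.~Abbott, Behavior of rotating magnetic microrobots above the step-out frequency with application to control of multi-microrobot systems, \emph{Appl. Phys. Lett.} 104 (2014), 144101.
\bibitem{vach} P.~J.~Vach, S.~Klumpp and D.~Faivre, Steering magnetic micropropellers along independent trajectories, \emph{J. Phys. D} 49 (2016), 065003.
\bibitem{AK} L.~Amoudruz and P.~Koumoutsakos, Independent control and path planning of microswimmers with a uniform magnetic field, \emph{Adv. Intell. Syst.} 4 (2022), 2100183.
\bibitem{diller} E.~Diller, J.~Giltinan and M.~Sitti, Independent control of multiple magnetic microrobots in three dimensions, \emph{Int. J. Robot. Res.} 32 (2013), 614--631.
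\bibitem{RL1} P.~R\"uegg-Reymond and T.~Lessinnes, Asymptotic dynamics of magnetic micro-swimmers, arXiv:1807.09059 (2018).
\bibitem{RL2} P.~R\"uegg-Reymond and T.~Lessinnes, Relative equilibria of magnetic micro-swimmers, arXiv:2002.00740 (2020).
\bibitem{MW} B.~Moths and T.~A.~Witten, Full alignment of colloidal objects by programmed forcing, arXiv:1209.2444 (2012).
\bibitem{EMW} J.~A.~Eaton, B.~Moths and T.~A.~Witten, Criterion for noise-induced synchronization: application to colloidal alignment, arXiv:1603.07231 (2016).
\bibitem{AS} A.~Agrachev and A.~Sarychev, Control in the spaces of ensembles of points, arXiv:1907.00905 (2019).
\bibitem{J} V.~Jurdjevic, \emph{Geometric Control Theory}, Cambridge University Press, 1997.
\bibitem{SS} I.~M.~Singer and S.~Sternberg, The infinite groups of Lie and Cartan, Part I, \emph{J. Analyse Math.} 15 (1965), 1--114.
\bibitem{nagano} T.~Nagano, Linear differential systems with singularities and an application to transitive Lie algebras, \emph{J. Math. Soc. Japan} 18 (1966), 398--404.
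\bibitem{krener} A.~J.~Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, \emph{SIAM J. Control} 12 (1974), 43--52.
\end{thebibliography}

\end{document}
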